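# Sharp norm bounds on bow-tie regions for the skew-Hermitian splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T=(I-G)^{-1}F$, with $F$ Hermitian and $G$ skew-Hermitian, be the iteration matrix of the skew-Hermitian splitting. Its eigenvalues lie in a bow-tie region $\Omega$, and $k$-step methods are designed by making polynomials $p$ small on $\Omega$. This paper asks by how much $\|p(T)\|$ can exceed $\max_\Omega|p|$.

If $\|G\|\le\tan\theta$ with $0<\theta<\pi/2$, the worst ratio for order $n$ and degree $m\ge2$ is $\min\{n,\log m\}^{2\theta/\pi}$, up to constants depending only on $\theta$. If $G$ is unrestricted and only $\|F\|\le1$ is known, then $\Omega$ consists of two tangent disks, and the worst ratio over all $n$ has order $\log m$. It drops to order $\log\log m$ when $p(T)$ is replaced by $Tp(T)$, and to at most $\sqrt2$ for $T^2p(T)$.

As an application, the positive relaxation factor that is best after polynomial acceleration, uniformly in $n$ and $G$, is found in closed form.

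**Key words.** skew-Hermitian splittings, semi-iterative methods, nonnormal matrices, $K$-spectral sets, functional calculus

**AMS subject classifications.** 65F10, 47A25, 47A60

## 1. Introduction

Write a linear system as $(I-F-G)x=b$, where $F=F^*$ and $G=-G^*$ are in $\mathbb C^{n,n}$. The relaxation method that Niethammer and Varga [14] associated with the skew-Hermitian splitting has the iteration matrix

$$T_\omega=(I-\omega G)^{-1}\{(1-\omega)I+\omega F\},\qquad\omega>0.\tag{1.1}$$

After renaming $F$ and $G$, this matrix has the form

$$T=M^{-1}F,\qquad M:=I-G.\tag{1.2}$$

Fix $\alpha\le0\le\beta$ with $r:=\max\{-\alpha,\beta\}>0$, and fix $0<\theta\le\pi/2$. Let $\mathcal C_n$ be the class of matrices (1.2) with $\sigma(F)\subseteq[\alpha,\beta]$ and $\|G\|\le\tan\theta$. Norms are Euclidean, and $\theta=\pi/2$ means that $G$ is unrestricted. Every quotient $\langle Fx,x\rangle/\langle Mx,x\rangle$, and hence every eigenvalue of $T$, belongs to the *bow-tie region* (cf. [4], [14])

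$$\Omega:=\{te^{i\phi}:\ |\phi|\le\theta,\ \ \alpha\cos\phi\le t\le\beta\cos\phi\}.\tag{1.3}$$

For $\theta=\pi/2$ and $\alpha=-\beta$, this is a pair of equal tangent disks. Eiermann, Niethammer, and Varga [10] computed its asymptotic convergence factor $\kappa(\Omega)$ and constructed a hybrid scheme that nearly attains it.

The error of a $k$-step method after $m$ steps is $p(T)$ times the initial error, where $p$ belongs to the set $\Pi_m$ of polynomials of degree at most $m$. In the definition of $\kappa(\Omega)$, the degree tends to infinity *before* the worst matrix is selected. Since $T$ need not be normal, this leaves open whether $\|p\|_\Omega:=\max_\Omega|p|$ controls the error at a given step for a large system. We therefore study

$$K(n,m):=\sup\{\|p(T)\|:\ T\in\mathcal C_n,\ p\in\Pi_m,\ \|p\|_\Omega\le1\}.\tag{1.4}$$

For the field of values of a matrix, the corresponding quantity is at most $1+\sqrt2$ by the theorem of Crouzeix and Palencia [7]. The constant has since been lowered to $2$ (cf. [6]). But $\Omega$ encloses the quotients of a *pencil*. It need not be convex or contain the field of values of $T$.

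The closest earlier work concerns the $H^\infty$ calculus. Since McIntosh's counterexample [13] it has been understood that products of accretive and self-adjoint operators can fail to have a bounded calculus, while square-function norms restore one (cf. Auscher, McIntosh, and Nahmod [1]). Mere unboundedness of (1.4) is thus to be expected. For sectorial operators of angle below $\pi/2$, Vitse [16] and Schwenninger [15] proved logarithmic bounds for functions on a strictly larger sector. Schwenninger also constructed sectorial operators realizing each power of the logarithm below one. These results do not give the growth for the class $\mathcal C_n$ on the set $\Omega$ itself, and they do not cover the tangent disks.

The results are arranged as follows. In §2 we show that $\|T^2p(T)\|\le(2+\sqrt2)r^2\|p\|_\Omega$ for all $n$ and $\theta$. In §3 we prove that

$$K(n,m)\asymp\min\{n,\log m\}^{2\theta/\pi}\qquad(0<\theta<\pi/2,\ m\ge2),$$

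with constants depending only on $\theta$. In §4 we treat two equal tangent disks. There the worst loss over all $n$ has order $\log m$, $\log\log m$, or $1$, according as zero, one, or two unaccelerated steps are taken first. In §5 we deduce dimension-free error bounds and optimize $\omega$ for unrestricted $G$.

By scaling, we take $r=1$ in §§2–4. Inner products are linear in the first argument. Unspecified positive constants $c,C$ depend only on $\theta$.

## 2. Two relaxation steps

For real $y$, the matrix $M+iyF$ has Hermitian part $I$, so its inverse has norm at most $1$. Put

$$R_y:=(I+iyT)^{-1}=(M+iyF)^{-1}M,\qquad Q_y:=TR_y=(M+iyF)^{-1}F.$$

Then $Q_0=T$ and $\|Q_y\|\le1$. Since $iyQ_y=I-R_y$ and $\|M\|\le\sec\theta$, we also have

$$\|R_y\|\le C,\qquad\|Q_y\|\le C/(1+|y|)\qquad\text{if }\theta<\pi/2.\tag{2.1}$$

Throughout this section, $f$ is holomorphic near $\Omega$. By continuity, we may assume that $F$ is nonsingular whenever we prove an upper bound for $f(T)$. We then set $W:=T^{-1}$ and define

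$$\|x\|_*^2:=\frac1\pi\int_{-\infty}^\infty\|Q_yx\|^2\,dy.$$

Let $c_0:=1+\sqrt2$ if $\theta<\pi/2$, and $c_0:=1$ if $\theta=\pi/2$.

**Lemma 2.1.** *If $T\in\mathcal C_n$ is nonsingular, then $\|f(T)x\|_*\le c_0\|f\|_\Omega\|x\|_*$.*

*Proof.* Since $Q_y=(W+iyI)^{-1}$, the matrix $W$ has no imaginary eigenvalues. Let $X_+$ and $X_-$ be its spectral subspaces for the right and left half-planes, and write $x=x_++x_-$. Along any solution of $u'=-Wu$,

$$\frac d{dt}\langle Fu,u\rangle=-2\operatorname{Re}\langle Mu,u\rangle=-2\|u\|^2.$$

Moreover, $y\mapsto Q_yx$ is the Fourier transform of the function equal to $e^{-tW}x_+$ for $t>0$ and to $-e^{-tW}x_-$ for $t<0$. Plancherel's theorem therefore gives

$$\|x\|_*^2=\langle Fx_+,x_+\rangle-\langle Fx_-,x_-\rangle.\tag{2.2}$$

In the associated inner product, $X_+$ and $X_-$ are orthogonal, and the field of values of $W|_{X_\pm}$ consists of the numbers $\langle Mx,x\rangle/\langle Fx,x\rangle$ with $0\ne x\in X_\pm$. These are reciprocals of points of $\Omega$.

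By [7], the norm of a holomorphic function of a matrix is at most $1+\sqrt2$ times its maximum modulus on the field of values. We apply this to $w\mapsto f(1/w)$ on each of $X_\pm$. If $\theta=\pi/2$, we apply instead von Neumann's inequality for the half-planes $\operatorname{Re}w\ge1/\beta$ and $\operatorname{Re}w\le1/\alpha$. (If $\beta$ or $\alpha$ vanishes, the corresponding subspace is trivial.) □

**Theorem 2.2.** *For $0<\theta\le\pi/2$ and $T\in\mathcal C_n$,*

$$\|T^2f(T)\|\le\sqrt2\,c_0\|f\|_\Omega.\tag{2.3}$$

*If $\theta<\pi/2$, then also $\|Tf(T)\|\le C\|f\|_\Omega$.*

*Proof.* From $T=(I+iyT)Q_y$ we get $\|Q_yx\|\ge\|Tx\|/(1+|y|)$. Hence

$$\|Tx\|\le\sqrt{\pi/2}\,\|x\|_*.$$

The matrix $2(M+iyF)^{-1}-I$ is unitary for every real $y$, so $\|T-Q_y\|\le1$. Since $iyQ_yT=T-Q_y$, it follows that $\|Q_yT\|\le\min\{1,1/|y|\}$. Hence

$$\|Tx\|_*\le(2/\sqrt\pi)\|x\|.$$

Applying these two inequalities and Lemma 2.1 to $Tf(T)T$ proves (2.3). If $\theta<\pi/2$, then (2.1) gives $\|x\|_*\le C\|x\|$, so the right-hand factor $T$ can be omitted. □

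We also need a version of this estimate at every scale. Let $\psi(z):=z/(1+z^2)$.

**Lemma 2.3.** *If $\theta<\pi/2$, $T\in\mathcal C_n$, and $0<s\le t$, then*

$$\|f(T)\psi(sT)\psi(tT)\|\le C(s/t)^{1/2}\|f\|_\Omega.$$

*Proof.* For $|y|\le t$, the identity $Q_t=(R_t+iyQ_t)Q_y$ and (2.1) give $\|Q_tx\|\le C\|Q_yx\|$. Integrating over these $y$ yields $\|Q_tx\|\le Ct^{-1/2}\|x\|_*$.

Next, $Q_yR_s=Q_sR_y$ has norm at most $C/\max\{s,|y|\}$, so $\|R_sx\|_*\le Cs^{-1/2}\|x\|$. By Lemma 2.1,

$$\|Q_tf(T)R_s\|\le C(st)^{-1/2}\|f\|_\Omega.$$

Now use $\psi(sT)\psi(tT)=s\,(tQ_{-t})R_{-s}\,Q_tR_s$ and (2.1). □

## 3. The bow-tie region

In this section $0<\theta<\pi/2$ and $a:=2\theta/\pi$.

**Theorem 3.1.** *There are constants $c,C>0$, depending only on $\theta$, such that for all $n\ge1$ and $m\ge2$,*

$$c\min\{n,\log m\}^{a}\le K(n,m)\le C\min\{n,\log m\}^{a}.$$

The exponent enters through an estimate for nested Galerkin approximations. Estimates of this kind, with a factor $N^{1-\delta}$, were proved for inf-sup stable problems by Feischl [11]. Gantumur [12] gives an explicit exponent in that setting. We need the dependence on the angle.

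**Lemma 3.2.** *Let $M=I-G$ with $\|G\|\le\tan\theta$, and let $V_0\supseteq\dots\supseteq V_N$ be subspaces of $\mathbb C^n$. Given $x$, define $x_j\in V_j$ by $M(x-x_j)\perp V_j$, and put $d_j:=x_j-x_{j+1}$. Then*

$$\|x_j\|\le\sec\theta\,\|x\|,\qquad\sum_{j=0}^{N-1}\|d_j\|^2\le C\min\{n,N\}^a\|x\|^2.$$

*Proof.* The first inequality follows from $\|x_j\|^2=\operatorname{Re}\langle Mx,x_j\rangle$. Repeated subspaces may be deleted, so it suffices to prove the second with $N^a$ on the right. Assume that some $d_j$ is nonzero.

Since $Md_j\perp V_{j+1}$, we have $\langle Md_j,d_k\rangle=0$ for $k>j$. On the unit circle, the polynomial

$$q(\zeta):=\sum_{j\ge k}\langle Md_j,d_k\rangle\zeta^{j-k}$$

therefore equals $\langle Mv(\zeta),v(\zeta)\rangle$, where $v(\zeta):=\sum_j\zeta^jd_j$. Thus $|\operatorname{Im}q|\le\tan\theta\operatorname{Re}q$ on the circle, and hence in the disk. Also $\operatorname{Re}q(0)=\sum\|d_j\|^2>0$.

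It follows that $q$ has no zeros in the open disk and that $q^{1/a}$ has nonnegative real part there. With $s:=1-1/N$, the Schwarz lemma gives

$$\sum_j\|d_j\|^2\le|q(0)|\le\Big(\frac{1+s}{1-s}\Big)^a|q(s)|\le(2N)^a|q(s)|.$$

For $|\zeta|=1$ we have $N|1-s\zeta|\ge\max\{1,(N-1)|1-\zeta|\}$. Summation by parts now yields

$$\|v(\zeta)\|\le\sec\theta\,\big(2+(N-1)|1-\zeta|\big)\|x\|\le CN|1-s\zeta|\,\|x\|.$$

The maximum principle for $q(\zeta)/(1-s\zeta)^2$ gives $|q(s)|\le CN^2(1-s^2)^2\|x\|^2$. Since $N(1-s^2)\le2$, the proof is complete. □

*Proof of the upper bound in Theorem* 3.1. Let $p\in\Pi_m$ with $\|p\|_\Omega\le1$, and let $F$ be nonsingular. Set $N:=\lceil4\log_2m\rceil$. In Lemma 3.2, take $V_j$ to be the spectral subspace of $F$ for $[-2^{-j},2^{-j}]$. Then $x_0=x$.

Since $d_j\in V_j$ and $Md_j\perp V_{j+1}$,

$$\|Td_j\|\le2^{-j}\|d_j\|,\qquad\|T^{-1}d_j\|=\|F^{-1}Md_j\|\le2^{j+1}\sec\theta\,\|d_j\|.$$

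The vectors $v_j:=(2^jT+2^{-j}T^{-1})d_j$ therefore satisfy

$$x=x_N+\sum_{j<N}\psi(2^jT)v_j,\qquad\sum_{j<N}\|v_j\|^2\le C\min\{n,N\}^a\|x\|^2.\tag{3.1}$$

We first dispose of $x_N$. The set $\Omega$ is a union of segments through $0$, each of length at least $\cos\theta$. By Markov's inequality, the map $p\mapsto(p-p(0))/z$ increases $\|\cdot\|_\Omega$ by a factor of at most $2m^2\sec\theta$ on $\Pi_m$. Thus

$$p(z)=p(0)+p'(0)z+z^2p_2(z),\qquad|p'(0)|+\|p_2\|_\Omega\le Cm^4.$$

The last assertion of Theorem 2.2, together with $\|Tx_N\|\le2^{-N}\|x_N\|$, gives

$$\|p(T)x_N\|\le\|x_N\|+Cm^4\|Tx_N\|\le C\|x\|.\tag{3.2}$$

The matrix $\tilde T:=(M^*)^{-1}F$ also belongs to $\mathcal C_n$, and $\langle MTx,y\rangle=\langle Mx,\tilde Ty\rangle$. Decompose $y$ as in (3.1) with respect to $\tilde T$, obtaining vectors $y_N$ and $\tilde v_k$. Let $\bar p$ have the conjugate coefficients of $p$, so that $\|\bar p\|_\Omega\le1$. Then

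$$\begin{aligned}\langle Mp(T)x,y\rangle={}&\langle Mp(T)x_N,y\rangle+\langle M(x-x_N),\bar p(\tilde T)y_N\rangle\\&+\sum_{j,k<N}\langle Mp(T)\psi(2^jT)\psi(2^kT)v_j,\tilde v_k\rangle.\end{aligned}$$

By (3.2), the first two terms have modulus at most $C\|x\|\|y\|$. By Lemma 2.3 and (3.1), the double sum has modulus at most

$$C\sum_{j,k}2^{-|j-k|/2}\|v_j\|\|\tilde v_k\|\le C\min\{n,N\}^a\|x\|\|y\|.$$

Since $\|M^{-1}\|\le1$, the upper bound follows. □

Two tools serve for the lower bounds, here and in §4. The first is the function

$$h(z):=(1+iz)^{i\tau},\qquad\tau:=\pi/\log2,$$

with the principal branch. It is holomorphic and bounded by $e^{\pi\tau}$ off the ray $i[1,\infty)$, and

$$h(2^j)=e^{-\pi\tau/2}(-1)^j+O(2^{-j})\qquad(j\ge0).\tag{3.3}$$

The second is Faber expansion. Let $g$ be the Green function of $\overline{\mathbb C}\setminus\Omega$ with pole at infinity, extended by zero to $\Omega$. If $f$ is holomorphic with $|f|\le B$ on $\{g<\xi\}$, then, locally uniformly there,

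$$f=\sum_{k\ge0}f_k\Phi_k,\qquad|f_k|\le Be^{-k\xi},\qquad\|\Phi_k\|_\Omega\le Ak\quad(k\ge1).\tag{3.4}$$

Here the $\Phi_k\in\Pi_k$ are the Faber polynomials and $A$ is an absolute constant. The last estimate holds for every nondegenerate continuum with connected complement (cf. Kövari and Pommerenke [8]).

*Proof of the lower bound in Theorem* 3.1. By the symmetry $z\mapsto-z$, we may assume $\beta=1$. As in [15], we use a multiplier on a weighted trigonometric basis, of the kind introduced by Babenko [2]. The additional task is to factor this multiplier exactly as in (1.2), with the prescribed angle.

*Step 1: the symbol.* On $1/2<|\zeta|<1$, define $\mu(\zeta)=\sum_{l\in\mathbb Z}\mu_l\zeta^l$ by

$$\log\mu(\zeta):=2a\sum_{l=1,3,\dots}\frac{\zeta^l+(2\zeta)^{-l}}{l(1-2^{-l})}=a\log\frac{1+\zeta}{1-\zeta}+2a\sum_{l=1,3,\dots}\frac{\zeta^l+\zeta^{-l}}{l(2^l-1)}.$$

The first expression shows that $\mu(1/(2\zeta))=\mu(\zeta)$. Hence the coefficients, which are real, satisfy

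$$\mu_{-l}=2^{-l}\mu_l.\tag{3.5}$$

The last series is holomorphic near the unit circle and real on it. Thus $\arg\mu(e^{it})=\pm\theta$ almost everywhere, and

$$\varrho(t):=\operatorname{Re}\mu(e^{it})\asymp|\cot(t/2)|^a.$$

Because $a<1$, both $\varrho$ and $1/\varrho$ are integrable. By dominated convergence, the $\mu_l$ are the Fourier coefficients of $\mu(e^{it})$.

*Step 2: the matrix.* On $\Pi_{N-1}$, define an inner product and an operator $M$ by

$$\langle u,v\rangle:=\frac1{2\pi}\int_{-\pi}^\pi u\bar v\varrho\,dt,\qquad\langle Mu,v\rangle:=\frac1{2\pi}\int_{-\pi}^\pi u\bar v\mu\,dt,$$

where $u,v,\mu$ are evaluated at $e^{it}$. Then $M=I-G$ with $G$ skew-Hermitian and $\|G\|\le\tan\theta$.

Let $P_j$ retain the term in $\zeta^j$ of a polynomial. The Cauchy–Schwarz inequality gives $\|P_j\|^2\le(2\pi)^{-2}\int\varrho\int\varrho^{-1}\le C$. For $0<\delta\le1$, put

$$\eta:=\delta2^{-N},\qquad T:=\eta\sum_{j<N}2^jP_j,\qquad F:=MT.$$

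Since $\langle F\zeta^j,\zeta^k\rangle=\eta2^j\mu_{k-j}$, relation (3.5) says that $F$ is Hermitian. Also $\|F\|\le C\delta$, and we fix $\delta=\delta(\theta)$ so that $\|F\|\le1$. The eigenvalues of $T$ are positive, so $F$ is positive definite by (2.2). In an orthonormal basis, therefore, $T\in\mathcal C_N$.

*Step 3: a large function of $T$.* Let $f(z):=h(z/\eta)$ and $(Su)(\zeta):=u(-\zeta)$. By (3.3),

$$\|f(T)-e^{-\pi\tau/2}S\|\le C.$$

For $u(\zeta):=\sum_{j<N}(-\zeta)^j$, the usual bounds for the Dirichlet kernel give

$$\|u\|^2\le C\int_0^\pi\min\{N^2,t^{-2}\}\tan^a(t/2)\,dt\le CN^{1-a},$$

$$\|Su\|^2\ge cN^2\int_0^{1/N}t^{-a}\,dt\ge cN^{1+a}.$$

Consequently $\|f(T)\|\ge cN^a-C$.

*Step 4: passage to a polynomial.* The set $\Omega$ lies in the closed unit disk, so $g\ge\log2$ for $|z|\ge2$. Put $\nu:=\pi/(\pi-2\theta)$. On the sector $|z|<2$, $\theta<\arg z<\pi-\theta$, the maximum principle gives

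$$g(z)\ge(\log2)\operatorname{Re}\big[(z/(2i))^\nu\big].$$

Hence $g\ge\xi:=(\log2)(\eta/2)^\nu$ on the ray $i[\eta,\infty)$, and (3.4) applies to $f$. Its $m$th partial sum $p$ satisfies

$$\|f-p\|_\Omega\le C\xi^{-2}e^{-m\xi/2}.$$

Since $\xi\ge e^{-CN}$, this is at most $1/N$ whenever $m\ge e^{C_1N}$, for a suitable $C_1=C_1(\theta)$. In that case $\|p\|_\Omega\le C$ and $\|(f-p)(T)\|\le N^{-1}\sum_j\|P_j\|\le C$.

Take $N:=\min\{n,\lfloor(\log m)/C_1\rfloor\}$. If $N\ge1$, padding $F$ and $G$ with zeros gives $K(n,m)\ge cN^a-C$. Since $K(n,m)\ge1$ in all cases, the lower bound follows. □

## 4. Two tangent disks

We now take $\theta=\pi/2$ and $\beta=-\alpha=1$. Then $\Omega$ is a scaled copy of the set studied in [10, §3], namely

$$\Lambda:=\{|z-\tfrac12|\le\tfrac12\}\cup\{|z+\tfrac12|\le\tfrac12\}.$$

The map $w=1/z$ carries its complement onto the strip $|\operatorname{Re}w|<1$, where

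$$g(1/w)=\log|\cot(\pi w/4)|.\tag{4.1}$$

To allow for $j$ unaccelerated steps, define

$$K_j(m):=\sup\{\|T^jp(T)\|:\ n\ge1,\ T\in\mathcal C_n,\ p\in\Pi_m,\ \|p\|_\Lambda\le1\}.$$

**Theorem 4.1.** *For $m\ge3$, with absolute constants,*

$$K_0(m)\asymp\log m,\qquad K_1(m)\asymp\log\log m,\qquad1\le K_2(m)\le\sqrt2.$$

*Matrices of order two already give $K(2,m)\ge(1/\pi-o(1))\log m$ as $m\to\infty$.*

*Proof.* The choice $T=I$, $p=1$ gives $K_j(m)\ge1$, and (2.3) gives $K_2(m)\le\sqrt2$.

*Step 1: upper bounds for $j=0,1$.* Let $p\in\Pi_m$ with $\|p\|_\Lambda\le1$. By continuity, assume that $F$ is nonsingular and $\|F\|<1$. Set $Y:=2+(2/\pi)\log m$.

In the part of the strip where $|\operatorname{Im}w|\ge Y$, (4.1) gives $g(1/w)\le\log\coth(\pi Y/4)\le C/m$. By the Bernstein–Walsh inequality $|p|\le e^{mg}$, we thus have $|p(1/w)|\le C$ outside the rectangle $|\operatorname{Re}w|<1$, $|\operatorname{Im}w|<Y$.

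We introduce zeros at the four corners of this rectangle by setting

$$u(w):=w^{-j}p(1/w)\big(1-(w+iY)^{-2}\big)\big(1-(w-iY)^{-2}\big).$$

Then $u(W)=T^jp(T)(I-Q_Y^2)(I-Q_{-Y}^2)$. For real $y$, the matrix $Q_y$ itself belongs to $\mathcal C_n$. The Möbius map $z\mapsto z/(1-iyz)$ preserves $\Lambda$ and sends $Q_y$ to $T$. Thus (2.3), applied to $Q_y$, gives $\|Q_y^2p(T)\|\le\sqrt2$, and so

$$\|T^jp(T)-u(W)\|\le3\sqrt2.\tag{4.2}$$

Let $\Gamma$ be the positively oriented hexagon whose vertices are the four corners and $\pm i(Y+1)$. The function $u$ is holomorphic on and outside $\Gamma$, including at infinity. There it satisfies

$$|u(w)|\le C|w|^{-j}\min\{1,d(w)\},\tag{4.3}$$

where $d(w)$ is the distance to the nearest corner of the rectangle. The spectrum of $W$ lies outside $\Gamma$. With $\varphi(w):=(M-wF)^{-1}$, Cauchy's formula reads

$$u(W)=u(\infty)I+\frac1{2\pi i}\int_\Gamma u(w)\varphi(w)F\,dw.$$

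Here $|u(\infty)|\le1$. Since $\|\varphi(w)\|\le(1-|\operatorname{Re}w|)^{-1}$ in the strip, (4.3) shows that the four sloping sides contribute $O(1)$.

On the side $\operatorname{Re}w=1$ we write $\varphi=(\varphi+\varphi^*)-\varphi^*$, a device used for fields of values by Crouzeix and Delyon [5]. For a unit vector $x$, the function $\operatorname{Re}\langle\varphi(w)x,x\rangle$ is bounded, harmonic, and nonnegative on the closed strip. It is at most $1$ on the imaginary axis. Poisson's formula at $iy_0$ therefore gives

$$0\le\int_{y_0}^{y_0+1}(\varphi+\varphi^*)(1+iy)\,dy\le CI\qquad(y_0\in\mathbb R).$$

The integrand is positive semidefinite. By the Cauchy–Schwarz inequality on each unit interval, the contribution of $\varphi+\varphi^*$ is at most $CJ$, where

$$J:=\int_{-Y}^Y(1+|y|)^{-j}\,dy.$$

On the same side, $\varphi(w)^*=(M^*-(2-w)F)^{-1}$. This expression is holomorphic for $1\le\operatorname{Re}w\le2$, with norm at most $(\operatorname{Re}w-1)^{-1}$. We replace the side by the other three sides of the rectangle $[1,2]+i[-Y,Y]$. By (4.3), the horizontal sides contribute $O(1)$ and the vertical side contributes $O(J)$.

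The side $\operatorname{Re}w=-1$ is treated symmetrically. With (4.2) we obtain $\|T^jp(T)\|\le CJ$. Finally, $J=2Y$ for $j=0$ and $J=2\log(1+Y)$ for $j=1$.

*Step 2: admissible functions.* Let $m$ be large, and put

$$\xi:=(\log m)^2/m,\qquad Y_m:=(2/\pi)\log(1/\xi).$$

Suppose that $Y\le Y_m$ and that $f$ is holomorphic and bounded by an absolute constant off the rays $\pm i[1/Y,\infty)$. On these rays, (4.1) gives $g\ge\log\coth(\pi Y/4)\ge\xi$. By (3.4) and Step 1, the $m$th Faber sum $p$ of $f$ satisfies

$$\|f-p\|_\Lambda+\|(f-p)(T)\|\le C\sum_{k>m}k^2e^{-k\xi}=o(1),$$

uniformly in $n$ and $T\in\mathcal C_n$. We may therefore use such functions $f$ to prove the lower bounds.

*Step 3: the lower bound for $j=0$.* Take

$$F=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad G=\begin{pmatrix}0&0\\0&is\end{pmatrix},\qquad f(z)=\frac{Y_mz}{1+\sqrt{1+Y_m^2z^2}}.$$

Then $|f|<1$ off the rays $\pm i[1/Y_m,\infty)$. As $s\to\infty$, the matrix $T$ tends to the nilpotent Jordan block, and so

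$$\|f(T)\|\to|f'(0)|=Y_m/2=(1/\pi-o(1))\log m.$$

*Step 4: the lower bound for $j=1$.* Put $N:=\lfloor\log_4Y_m\rfloor$ and $Y:=4^N$. With indices $0\le k,l<N$, define

$$D:=\operatorname{diag}(2^k),\qquad L:=\Big(\frac{2\cdot2^k}{2^k+2^l}\Big)_{k,l},\qquad x_k:=\prod_{l\ne k}\frac{2^l+2^k}{2^l-2^k}.$$

Let $\mathbf 1$ be the vector of ones. The matrix $LD$ is symmetric, the symmetric part of $L$ is $\mathbf 1\mathbf 1^{\mathsf T}$, and $1\le(-1)^kx_k\le C$.

The inversion formula for Cauchy matrices gives $(L^{-1})_{kl}=x_kL_{kl}x_l$, so $\|L^{-1}\|\le CN$. Moreover $L^{-1}\mathbf 1=(x_k)_k$, as one sees by putting $z=2^k$ in the partial fraction expansion

$$\prod_l\frac{2^l-z}{2^l+z}=1-\sum_l\frac{2zx_l}{z+2^l}.$$

Let $t:=N^{-3}$ and $H:=\mathbf 1\mathbf 1^{\mathsf T}+tI$, and set

$$M_1:=H^{-1/2}(L+tI)H^{-1/2},\qquad F_1:=H^{-1/2}(L+tI)DH^{-1/2}.$$

Then $M_1$ has Hermitian part $I$. The matrix $F_1$ is Hermitian and nonsingular, with $\|F_1\|\le CN^42^N$. Also $T_1:=M_1^{-1}F_1=H^{1/2}DH^{-1/2}$.

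For large $N$ we have $\|(L+tI)^{-1}-L^{-1}\|\le C/N$. Testing with the vector $H^{-1/2}\mathbf 1$, whose norm is at most $1$, and using (3.3), we obtain

$$\|h(T_1)M_1^{-1}\|\ge|\mathbf 1^{\mathsf T}h(D)(L+tI)^{-1}\mathbf 1|\ge\Big|\sum_kh(2^k)x_k\Big|-C\ge cN-C.\tag{4.4}$$

Now define $T\in\mathcal C_{2N}$ and $f$ by

$$F:=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad M:=\begin{pmatrix}M_1&0\\0&I-iY^2F_1^{-1}\end{pmatrix},\qquad f(z):=(1+Y^2z^2)^{i\tau}.$$

This $f$ is admissible in Step 2. The matrix $Y^2T^2$ is block diagonal, and its first block is

$$iM_1^{-1}F_1(I+iY^{-2}F_1)^{-1}=i(T_1+\Delta),\qquad\|\Delta\|\le Y^{-2}\|F_1\|^2\le CN^84^{-N}.$$

Hence the upper right block of $Tf(T)$ is $h(T_1+\Delta)M_1^{-1}$.

On the circles $|z-2^k|=1/4$, the resolvent of $T_1$ has norm at most $4\|H^{1/2}\|\|H^{-1/2}\|\le CN^2$. For large $N$, Cauchy's formula on these circles gives

$$\|h(T_1+\Delta)-h(T_1)\|\le CN^5\|\Delta\|=o(1).$$

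By (4.4), $\|Tf(T)\|\ge cN-C$. Since $N\asymp\log\log m$, the proof is complete. □

In [10], the matrix $F+G$ is normalized to have zero diagonal. When $\alpha=-\beta$, this does not affect the orders of growth in Theorems 3.1 and 4.1. Replace an example $(F,G)$ by $(F\oplus(-F),\,G\oplus(-G))$, which doubles its order, and recall that a matrix of trace zero is unitarily similar to one with zero diagonal.

## 5. The relaxation factor

We drop the normalization $r=1$ and assume $\beta<1$. Taking infima over $p\in\Pi_m$ with $p(1)=1$, let

$$e_m:=\inf_p\|p\|_\Omega,\qquad E_m:=\inf_p\ \sup_{n\ge1,\ T\in\mathcal C_n}\|p(T)\|.$$

Thus $E_m$ is the best error reduction that a fixed polynomial method can guarantee in $m$ steps for all dimensions at once. It also bounds the relative residual of GMRES for a system with matrix $I-T$.

Considering matrices of order one, and applying (2.3) to polynomials of degree $m-2$, we find

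$$e_m\le E_m\le\sqrt2\,c_0r^2e_{m-2}\qquad(m\ge2).\tag{5.1}$$

Nonnormality thus costs an optimal method at most two steps and a constant factor. In particular, $\lim E_m^{1/m}=\lim e_m^{1/m}=\kappa(\Omega)=e^{-g(1)}$ (cf. [9]).

For the Hermitian splitting, the relaxation factor that is best after acceleration is determined in [10, Thm. 1]. For the skew-Hermitian splitting, that paper works with $\omega_0=2/(2-\alpha-\beta)$, which is best before acceleration. Let $E_m(\omega)$ be defined like $E_m$ for the matrices (1.1), with $\sigma(F)\subseteq[\alpha,\beta]$ and $G$ unrestricted.

**Theorem 5.1.** *Let $\alpha<0<\beta<1$ and $\chi:=(1-\alpha)/(1-\beta)$. For every $\omega>0$,*

$$\kappa_\omega:=\lim_{m\to\infty}E_m(\omega)^{1/m}\ge\sin\Big(\frac\pi2\,\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big),$$

*with equality exactly for $\omega=\omega_*:=\{(1-\alpha)(1-\beta)\}^{-1/2}$.*

*Proof.* Put $\alpha':=1-\omega(1-\alpha)$ and $\beta':=1-\omega(1-\beta)$. The matrices $T_\omega$ lie in the class with $\theta=\pi/2$ and interval $[\min\{\alpha',0\},\max\{\beta',0\}]$. Call its bow-tie region $\Omega'$. Every boundary point of $\Omega'$ is a limit of matrices $T_\omega$ of order one. Hence (5.1) holds for $E_m(\omega)$ and $\Omega'$, and $\kappa_\omega=\kappa(\Omega')$. Write $Z:=(1+\kappa_\omega)/(1-\kappa_\omega)$.

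If $\alpha'\ge0$ or $\beta'\le0$, then $\Omega'$ is a single disk, and $Z=1/(1-\beta')$ or $Z=1-\alpha'$, respectively. In both cases $Z\ge\chi$.

Otherwise, $w=1/z$ maps the complement of $\Omega'$ onto the strip $1/\alpha'<\operatorname{Re}w<1/\beta'$. Rescale this strip to $0<\operatorname{Re}t<1$, and let $t_0<t_1$ be the images of $w=0$ and $w=1$. Direct calculation and the Green function of the strip give

$$\frac{t_0}{1-t_0}=-\frac{\beta'}{\alpha'},\qquad\frac{t_1}{1-t_1}=\chi\frac{t_0}{1-t_0},\qquad\kappa_\omega=\frac{\sin(\pi(t_1-t_0)/2)}{\sin(\pi(t_1+t_0)/2)}.$$

Hence $Z=\tan(\pi t_1/2)/\tan(\pi t_0/2)$. In the variable $s=\log(t/(1-t))$, the number $\log Z$ is the integral, over an interval of length $\log\chi$, of

$$\frac{\pi t(1-t)}{\sin\pi t}=\prod_{k\ge1}\Big(1+\frac{t(1-t)}{k(k+1)}\Big)^{-1}.$$

This function is less than $1$, even in $s$, and strictly increasing in $|s|$. Thus $Z<\chi$, and $Z$ is smallest exactly when the interval is centered at $0$. That condition means $t_0=1-t_1=1/(1+\sqrt\chi)$, which gives $\omega=\omega_*$ and the stated value. □

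Table 1 compares this value with two columns of [10, Table 1]. The parameter $c=(\chi-1)/(2\chi+2)$ is the radius of the disks at $\omega_0$.

**Table 1**

| $c$ | $\chi$ | Hybrid scheme of [10] | $\kappa_{\omega_0}=\tan(\pi c/2)$ | $\kappa_{\omega_*}$ |
|---|---|---|---|---|
| 0.2 | 7/3 | 0.3324 | 0.3249 | 0.3220 |
| 0.4 | 9 | 0.7348 | 0.7265 | 0.7071 |
| 0.45 | 19 | 0.8595 | 0.8541 | 0.8330 |
| 0.495 | 199 | 0.9851 | 0.9844 | 0.9785 |

As $\chi\to\infty$, we have $-\log\kappa_{\omega_0}\sim\pi/\chi$ and $-\log\kappa_{\omega_*}\sim\pi^2/(2\chi)$. The rate of convergence therefore improves by the factor $\pi/2$. This optimality is within polynomial accelerations of (1.1). Schemes outside that class, such as those of Chen and Wei [3], can have a better dependence on $\chi$.
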